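# A CONVEXITY PRINCIPLE FOR QUASILINEAR MAPPINGS WITH LOSS OF DERIVATIVES AND APPLICATION TO HYPERBOLIC CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Polyak's convexity principle and its extension to weakly convex multifunctions need a second-order estimate in the norms of the problem. This excludes mappings that lose derivatives. We prove a convexity principle for multifunctions $F(x)=L(x)x+H(x)$ on a Hilbert space $X$, where the adjoint $L(x)^*$ is of class $C^{1,1}$ only for a weaker norm. We assume that $H$ and the ellipsoids $L(x)B_X$ are Lipschitz and weakly convex for that norm, together with an openness condition at one point. Such a mapping need not be uniformly continuous near that point. We apply the principle to quasilinear hyperbolic systems of constant multiplicities on the torus, with controls in a space-time Sobolev space of large even order acting through a smooth cutoff. If the linearization is exactly controllable, then the sets reachable with small controls are convex, and the control of least norm is unique. An example shows that the assumption on the multiplicities cannot be omitted.

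**Key words:** *convexity principle, weak convexity, loss of derivatives, reachable set, hyperbolic system, local programming*

**Mathematics Subject Classification:** *49J53, 52A05, 35L60, 90C26, 93B03*

## 1 Introduction and Preliminaries

Our starting point is the following theorem of Polyak.

**Theorem 1.1** ([11]). *Let $f$ be a mapping between Hilbert spaces with a Lipschitz derivative near $a$. If $f'(a)$ is onto, then every sufficiently small ball centered at $a$ has a convex image.*

One of its main consequences is that a controllable system of ordinary differential equations has convex reachable sets under controls of small energy ([11, 12]). The theorem has been extended to certain uniformly convex spaces ([2, 15]), to strongly convex sets ([7]), and to smooth perturbations of convex multifunctions ([16]). Ngai and Han ([10]) proved it for weakly convex multifunctions, using a set-valued form of an inverse function theorem of Ekeland ([5]).

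For single-valued mappings, all these results require regularity of class $C^{1,1}$. Uderzo ([15]) asked whether the principle extends to some class of nonsmooth mappings, and reported a counterexample of Ioffe of class $C^1$. The question matters for quasilinear partial differential equations, whose solution mappings are smooth only at the cost of some derivatives. In a fixed Sobolev space they may fail to be Hölder continuous ([8]). An inverse function theorem of Nash–Moser type does not repair the known proofs. It controls the correction of a midpoint in a weak norm, whereas the corrected point must stay in a ball of the strong norm.

In this paper we prove a convexity principle for multifunctions
$$F(x)=L(x)x+H(x),\tag{1.1}$$
under assumptions (A1)–(A3) below. The operator $L(x)$ may oscillate rapidly with $x$. What we require is weak convexity of the set-valued mapping $x\mapsto L(x)B_X$. Thus the notion used in [10] gives a criterion for single-valued mappings that are far from weakly convex themselves. For triangular mappings the criterion is also necessary (Proposition 3.4).

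The main application, Theorem 4.1, extends Polyak's result on reachable sets to quasilinear hyperbolic systems of constant multiplicities on a torus of any dimension. The controls belong to a space-time Sobolev space of large even order, and the linearization is assumed to be controllable. The compressible Euler equations are an example.

Several tools come from other work. Freezing the coefficients of a quasilinear equation is a standard way to prove local controllability (see, e.g., [1]). The pseudodifferential structure of the controllability Gramian was established for linear waves by Dehman and Lebeau ([4]), and our symbolic construction is a form of Egorov's theorem for systems ([3]). Stolk and Symes ([13]) observed in seismic inversion that pseudodifferential quadratic functionals of a wave can depend smoothly on the velocity. Our contributions are the convexity criterion, its proof by a change of variable in the Lagrangian, and the resulting convexity and uniqueness statements.

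We write $B_X$ for the closed unit ball of $X$ and $\mathcal L(X,Y)$ for the space of bounded operators. Let $O$ be a convex set in a Banach space with norm $|\cdot|$. Given $c_1,c_2\in O$, $\theta\in[0,1]$ and a mapping $\Phi$ on $O$, put
$$c_\theta=\theta c_1+(1-\theta)c_2,\qquad [\Phi]_\theta=\Phi(c_\theta)-\theta\Phi(c_1)-(1-\theta)\Phi(c_2).$$
We say that $\Phi$ is *of class $C^{1,1}$* if it is bounded and Lipschitz and, for some $K$,
$$\|[\Phi]_\theta\|\le K\theta(1-\theta)|c_1-c_2|^2$$
for all $c_1,c_2,\theta$. This class is stable under composition and under bounded bilinear operations.

**Definition 1.2** (cf. [10]). A multifunction $G:O\rightrightarrows Y$ is *weakly convex* if, for some $\rho$ and all $c_1,c_2,\theta$,
$$\theta G(c_1)+(1-\theta)G(c_2)\subseteq G(c_\theta)+\tfrac\rho2\,\theta(1-\theta)|c_1-c_2|^2B_Y.$$
It is *Lipschitz* if $G(c_1)\subseteq G(c_2)+K|c_1-c_2|B_Y$ for some $K$ and all $c_1,c_2$.

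Let $\sigma_C(\lambda)=\sup_{y\in C}\langle\lambda,y\rangle$ denote the support function. If $G$ is Lipschitz and weakly convex with nonempty values, then its values are convex, and the finiteness of $\sigma_{G(c)}(\lambda)$ does not depend on $c$. Whenever it is finite,
$$\begin{aligned}|\sigma_{G(c_1)}(\lambda)-\sigma_{G(c_2)}(\lambda)|&\le K\|\lambda\|\,|c_1-c_2|,\\ [\sigma_{G(\cdot)}(\lambda)]_\theta&\ge-K\|\lambda\|\,\theta(1-\theta)|c_1-c_2|^2.\end{aligned}\tag{1.2}$$
For weakly compact convex values, the separation theorem shows that (1.2) implies both properties.

Throughout, $Y$ is a Banach space. The Hilbert space $(X,\|\cdot\|)$ is contained in a Banach space $(X_-,|\cdot|)$, with $|x|\le\|x\|$, and $O=\{c\in X_-:|c|<R\}$. We are given $L:O\to\mathcal L(X,Y)$ and a multifunction $H:O\rightrightarrows Y$ with nonempty closed values and $0\in H(0)$. Formula (1.1) defines $F$ on $X\cap O$. The assumptions are as follows.

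- **(A1)** The mapping $c\mapsto L(c)^*$ is of class $C^{1,1}$ from $O$ into $\mathcal L(Y^*,X_-)$.
- **(A2)** The multifunctions $H$ and $c\mapsto L(c)B_X$ are Lipschitz and weakly convex on $O$.
- **(A3)** For $F_0(x)=L(0)x+H(x)$, there is $\beta>0$ such that $\beta tB_Y\subseteq F_0(tB_X)$ for all small $t>0$.

The adjoint $L(c)^*$ takes its values in $X$, but (A1) measures them in $X_-$. This is the loss of derivatives. If $H=0$, then (A3) means that $L(0)$ is onto.

## 2 An Inverse Multifunction Theorem with Loss of Derivatives

The next theorem solves the inclusion $y\in F(x)$ and attaches a multiplier to the solution of least norm.

**Theorem 2.1.** *Assume (A1)–(A3). There are $r,\delta,M>0$ such that for each $y\in\delta B_Y$ one can find $x(y)\in rB_X$ and $\lambda(y)\in Y^*$ with*
$$y\in F(x(y)),\qquad\|x(y)\|+\|\lambda(y)\|\le M\|y\|,$$
*and*
$$\|x\|^2\ge\|x(y)\|^2+2\langle\lambda(y),y'-y\rangle+\tfrac18|x-x(y)|^2\tag{2.1}$$
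*for all $x\in rB_X$ and $y'\in F(x)$. In particular, $x(y)$ is the unique element of least norm in $F^{-1}(y)$. The mapping $y\mapsto x(y)$ is continuous into $X$.*

*Proof.* Let $\mathcal C$ be the convex cone of those $\lambda\in Y^*$ for which $\sigma_{H(0)}(\lambda)$ is finite. For $\lambda\in\mathcal C$, consider the Lagrangian
$$\mathcal E(x,\lambda)=\|x\|^2-2\sigma_{F(x)}(\lambda).$$
Completing the square gives
$$\mathcal E(x,\lambda)=\|x-L(x)^*\lambda\|^2-\psi_\lambda(x),\qquad\psi_\lambda(c)=\|L(c)^*\lambda\|^2+2\sigma_{H(c)}(\lambda).\tag{2.2}$$
The function $n(c)=\|L(c)^*\lambda\|$ is the support function of $L(c)B_X$ at $\lambda$, so it satisfies (1.2). With $\bar n=\theta n(c_1)+(1-\theta)n(c_2)$, we have
$$[n^2]_\theta=(n(c_\theta)+\bar n)[n]_\theta-\theta(1-\theta)(n(c_1)-n(c_2))^2 .$$
Hence we can fix $K\ge1$ which bounds $\|L(c)\|$ and the constants in (A1), and for which $\psi_\lambda$ satisfies both inequalities (1.2) when $\lambda\in\mathcal C$ and $\|\lambda\|\le1$. Put $r=R/4$, and take
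$$0<\kappa\le\min\{1/(16K),\,r/(3K)\}.$$

*Step 1: a variable in which the Lagrangian is convex.* Fix $\lambda\in\mathcal C$ with $\|\lambda\|\le\kappa$. For $\zeta\in2rB_X$, the mapping $c\mapsto\zeta+L(c)^*\lambda$ sends $3rB_{X_-}$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $\Xi(\zeta)$ belongs to $X$, and
$$\|\Xi(\zeta)-\zeta\|\le K\|\lambda\|,\qquad|\Xi(\zeta_1)-\Xi(\zeta_2)|\le2\|\zeta_1-\zeta_2\|.\tag{2.3}$$
For $c_i=\Xi(\zeta_i)$, the fixed point equation gives
$$[\Xi]_\theta=\big(L(\Xi(\zeta_\theta))^*-L(c_\theta)^*\big)\lambda+[L^*]_\theta\lambda .$$
The first term on the right has $X_-$-norm at most $\frac12|[\Xi]_\theta|$. Therefore
$$|[\Xi]_\theta|\le\theta(1-\theta)|c_1-c_2|^2\le4\theta(1-\theta)\|\zeta_1-\zeta_2\|^2.$$
It follows that the continuous function $\varphi(\zeta)=\|\zeta\|^2-\psi_\lambda(\Xi(\zeta))$ satisfies
$$[\varphi]_\theta\le-(1-8K\|\lambda\|)\,\theta(1-\theta)\|\zeta_1-\zeta_2\|^2\le-\tfrac12\theta(1-\theta)\|\zeta_1-\zeta_2\|^2 .$$
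So $\varphi$ has a minimizer $\zeta_\lambda$ on $2rB_X$, and
$$\varphi(\zeta)\ge\varphi(\zeta_\lambda)+\tfrac12\|\zeta-\zeta_\lambda\|^2.$$
The inequality $\varphi(\zeta_\lambda)\le\varphi(0)$ gives $\|\zeta_\lambda\|\le2K\|\lambda\|$. Thus $x_\lambda=\Xi(\zeta_\lambda)$ satisfies $\|x_\lambda\|\le3K\|\lambda\|\le r$.

Every $x\in rB_X$ equals $\Xi(\zeta)$ for $\zeta=x-L(x)^*\lambda\in2rB_X$. By (2.2) and (2.3),
$$\mathcal E(x,\lambda)\ge\mathcal E(x_\lambda,\lambda)+\tfrac18|x-x_\lambda|^2\qquad(x\in rB_X).\tag{2.4}$$

*Step 2: the dual problem.* Define
$$D(\lambda)=\inf\{\|x\|^2-2\langle\lambda,y'\rangle:\ x\in rB_X,\ y'\in F(x)\}.$$
This function is weak* upper semicontinuous, vanishes at $0$, and equals $-\infty$ outside $\mathcal C$. For the multipliers of Step 1, $D(\lambda)=\mathcal E(x_\lambda,\lambda)=\min\varphi$.

Let $\lambda\ne0$ be such a multiplier and put $t=\beta\|\lambda\|/2$. If $\kappa$ is small, (A3) provides $x_0\in tB_X$ with
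$$\sigma_{F_0(x_0)}(\lambda)\ge\beta t\|\lambda\|/2=t^2.$$
Take $\zeta=x_0-L(0)^*\lambda$ and $c=\Xi(\zeta)$. Then $|c|=O(\|\lambda\|)$, and
$$|c-x_0|=|(L(c)^*-L(0)^*)\lambda|=O(\|\lambda\|^2).$$
The Lipschitz estimates in (1.2) give
$$\begin{aligned}\varphi(\zeta)&=\|x_0\|^2-2\langle\lambda,L(0)x_0\rangle-2\sigma_{H(c)}(\lambda)+\|L(0)^*\lambda\|^2-\|L(c)^*\lambda\|^2\\&=\|x_0\|^2-2\sigma_{F_0(x_0)}(\lambda)+O(\|\lambda\|^3)\le-t^2+O(\|\lambda\|^3).\end{aligned}$$
After decreasing $\kappa$, we obtain $D(\lambda)\le-\gamma\|\lambda\|^2$ on $\kappa B_{Y^*}$, where $\gamma=\beta^2/8$.

Put $\delta=\gamma\kappa/4$ and let $\|y\|\le\delta$. By weak* compactness, $D+2\langle\cdot,y\rangle$ attains its maximum over $\kappa B_{Y^*}$ at some $\lambda$. The maximum is nonnegative, so $\lambda\in\mathcal C$ and
$$\|\lambda\|\le2\|y\|/\gamma\le\kappa/2.$$

*Step 3: feasibility and complementarity.* We first show that, for $\mu\in\mathcal C$, the function $x\mapsto\sigma_{F(x)}(\mu)$ is $|\cdot|$-continuous on $rB_X$. It is clearly bounded there.

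A bounded sequence in $X$ that converges in $X_-$ converges weakly in $X$. So if $|x_k-x|\to0$ in $rB_X$, then $x_k\rightharpoonup x$, and $L(x_k)^*\mu\rightharpoonup L(x)^*\mu$ by (A1). The norms of $L(x_k)^*\mu$ converge to that of $L(x)^*\mu$ by (A2), so the latter convergence is strong. Hence $\langle L(x_k)^*\mu,x_k\rangle\to\langle L(x)^*\mu,x\rangle$. The term $\sigma_{H(x)}(\mu)$ is continuous by (1.2).

Now put $\lambda_t=\lambda+t\mu$ and $x_t=x_{\lambda_t}$ for small $t>0$. By the choice of $\lambda$, the sublinearity of support functions, and (2.4),
$$D(\lambda)-2t\langle\mu,y\rangle\ge\mathcal E(x_t,\lambda_t)\ge D(\lambda)+\tfrac18|x_t-x_\lambda|^2-2t\sigma_{F(x_t)}(\mu).$$
Therefore $|x_t-x_\lambda|\to0$ and $\langle\mu,y\rangle\le\sigma_{F(x_t)}(\mu)$. In the limit, $\langle\mu,y\rangle\le\sigma_{F(x_\lambda)}(\mu)$ for all $\mu\in\mathcal C$. Since $F(x_\lambda)$ is closed and convex, it contains $y$.

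Taking instead $\lambda_t=(1-t)\lambda$, the same computation gives
$$\tfrac18|x_t-x_\lambda|^2\le2t\big(\langle\lambda,y\rangle-\sigma_{F(x_t)}(\lambda)\big).$$
Passing to the limit, and using $y\in F(x_\lambda)$, we get $\sigma_{F(x_\lambda)}(\lambda)=\langle\lambda,y\rangle$. With $x(y)=x_\lambda$ and $\lambda(y)=\lambda$, inequality (2.4) now implies (2.1).

The choice $y'=y$ in (2.1) proves the assertion on the least norm. Finally, apply (2.1) with $x=x(y')$, and then interchange $y$ and $y'$. This shows that $|x(y')-x(y)|\to0$ and $\|x(y')\|\to\|x(y)\|$ as $y'\to y$. Hence $x(y')\to x(y)$ in $X$. □

## 3 The Convexity Principle for Quasilinear Multifunctions

**Theorem 3.1.** *Assume (A1)–(A3), and let $r,\delta$ be as in Theorem 2.1. For $0<\varepsilon\le r$, the set $F(\varepsilon B_X)\cap\delta B_Y$ is a closed convex neighborhood of $0$. If $H$ is single-valued, the same is true of $F(\varepsilon B_X)$ for all small $\varepsilon>0$.*

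*Proof.* The set equals $\{y\in\delta B_Y:\|x(y)\|\le\varepsilon\}$, which is a closed neighborhood of $0$ by Theorem 2.1. Let $x_i\in\varepsilon B_X$ and $y_i\in F(x_i)\cap\delta B_Y$ for $i=1,2$. Apply (2.1) at $y=y_\theta$ to both pairs $(x_i,y_i)$ and average. The terms containing the multiplier cancel, and we obtain
$$\|x(y_\theta)\|^2+\tfrac18\theta(1-\theta)|x_1-x_2|^2\le\theta\|x_1\|^2+(1-\theta)\|x_2\|^2\le\varepsilon^2.\tag{3.1}$$
This proves convexity. If $H$ is single-valued, then $\|F(x)\|=O(\|x\|)$, so $F(\varepsilon B_X)\subseteq\delta B_Y$ for small $\varepsilon$. □

**Remark 3.2.** The case $L=0$, $X_-=X$ contains Theorem 1.1. For Lipschitz multifunctions it also contains the convexity assertion of [10, Theorem 3.1], without the explicit radii given there.

In applications, (A2) can be checked on the Gramian $L(c)L(c)^*$.

**Corollary 3.3.** *Let $Y$ be a Hilbert space and $f(x)=L(x)x$. Suppose that (A1) holds, that $L(0)$ is onto, and that $c\mapsto L(c)L(c)^*$ is of class $C^{1,1}$ from $O$ into $\mathcal L(Y)$. Then (A1)–(A3) hold for a smaller $R$, and so Theorems 2.1 and 3.1 apply to $f$.*

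*Proof.* For $c$ near $0$ and $\|\lambda\|=1$, the functions $\langle L(c)L(c)^*\lambda,\lambda\rangle$ are bounded away from zero. Their square roots are therefore of class $C^{1,1}$, uniformly in $\lambda$. This gives (1.2) for the weakly compact convex sets $L(c)B_X$. □

When the coefficient is an independent variable, the condition on the ellipsoids is necessary.

**Proposition 3.4.** *Let $X_-$ be a Hilbert space. Assume that (A1) holds and that $L(0)$ is onto. The mapping $\Phi(c,x)=(c,L(c)x)$, defined near $0$ in the Hilbert sum $X_-\oplus X$, sends all small balls centered at $0$ onto convex sets if and only if $c\mapsto L(c)B_X$ is Lipschitz and weakly convex near $0$.*

*Proof.* For sufficiency, write $\Phi(c,x)=(0,L(c)x)+(c,0)$ and apply Theorem 3.1 with the weak space $X_-\oplus X_-$.

For necessity, put $a(c)=(\varepsilon^2-|c|^2)^{1/2}$. The image of the ball of radius $\varepsilon$ is the graph of $c\mapsto a(c)L(c)B_X$. If it is convex, then $c\mapsto a(c)\|L(c)^*\lambda\|$ is concave and nonnegative for $|c|<\varepsilon$. When $\|\lambda\|=1$, this function is bounded by $2\varepsilon\|L(0)\|$, and hence is uniformly Lipschitz for $|c|\le\varepsilon/2$. Multiplication by the smooth positive function $1/a$ gives (1.2). □

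## 4 Application: Reachable Sets of Hyperbolic Systems

In this section $x$ denotes a point of $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Consider
$$\partial_tv+\sum_{j=1}^dA_j(t,x,v)\partial_jv+B(t,x,v)v=\chi(t,x)u,\qquad v(0)=0,\tag{4.1}$$
on $[0,T]\times\mathbb T^d$, with $v(t,x)\in\mathbb R^n$ and $u(t,x)\in\mathbb R^m$. The real matrices $A_j$ and $B$ are smooth for $v$ in a closed ball of radius $\eta>0$ about $0$. The matrix $\chi$ is smooth and compactly supported in $(0,T)\times\mathbb T^d$. The deviation from any smooth trajectory of a first-order quasilinear system satisfies an equation of this form.

We assume hyperbolicity with constant multiplicities:

- **(CM)** For $\xi\ne0$, the matrix $A=\sum_j\xi_jA_j(t,x,v)$ is diagonalizable, with real eigenvalues $\tau_1<\dots<\tau_\nu$ whose number and multiplicities do not depend on $(t,x,v,\xi)$.

The eigenvalues $\tau_a$ and the spectral projections $\Pi_a$ are then smooth. The control space is $X=H^s(\mathbb R\times\mathbb T^d;\mathbb R^m)$, with the norm
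$$\|u\|=\|(1-\partial_t^2-\Delta)^{s/2}u\|_{L^2}.$$
We write $v_u$ for the solution of (4.1). Sobolev spaces written without a domain are taken on $\mathbb T^d$. The *linearization* of (4.1) is obtained by putting $v=0$ in the matrices $A_j$ and $B$.

**Theorem 4.1.** *For each $d$ there is $s_0$ such that the following holds for every even integer $s\ge s_0$. Assume (CM). Let $Y$ be a Hilbert space and $\Gamma\in\mathcal L(H^s,Y)$, and suppose that for the linearization the operator $u\mapsto\Gamma v(T)$ maps $X$ onto $Y$. Then, for all small $\varepsilon>0$,*
$$\mathcal R(\varepsilon)=\{\Gamma v_u(T):\|u\|\le\varepsilon\}$$
*is a closed convex neighborhood of $0$ in $Y$. Each of its points is reached by a unique control of least norm, which depends continuously on the point.*

The choice $Y=H^s$, $\Gamma=I$ gives the reachable set of the full state.

We use the standard theory of symmetrizable hyperbolic systems ([9, Chapter 7], [14, Chapter 5]), with the symmetrizer $\sum_a\Pi_a^\top\Pi_a$. If $\sigma>d/2+2$ and $u$ is small in $H^\sigma(\mathbb R\times\mathbb T^d)$, then (4.1) has a unique solution in $C([0,T];H^\sigma)$, of norm $O(\|u\|_{H^\sigma})$. The linear operator $\partial_t+\mathcal B$ obtained by freezing the coefficients at this solution satisfies
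$$\sup_t\|z(t)\|_{H^{\sigma'}}\le C\Big(\|z(t_0)\|_{H^{\sigma'}}+\int_0^T\|(\partial_t+\mathcal B)z\|_{H^{\sigma'}}\,dt\Big)\tag{4.2}$$
for $0\le\sigma'\le\sigma$ and $t_0\in\{0,T\}$.

Dependence on a parameter will be estimated as follows. Suppose that $(\partial_t+\mathcal B)z=h$, and use the indices $1,2,\theta$ for the values at the parameters $c_1,c_2,c_\theta$. Then
$$\begin{aligned}(\partial_t+\mathcal B_1)(z_1-z_2)&=h_1-h_2-(\mathcal B_1-\mathcal B_2)z_2,\\(\partial_t+\mathcal B_\theta)[z]_\theta&=[h]_\theta-[\mathcal B]_\theta z_2-\theta(\mathcal B_\theta-\mathcal B_1)(z_1-z_2).\end{aligned}\tag{4.3}$$
For operators of order one, these identities give Lipschitz dependence with a loss of one derivative, and $C^{1,1}$ dependence with a loss of two.

We now bring (4.1) into the form (1.1). Put
$$s=2k,\qquad\Lambda=(1-\Delta)^{1/2},\qquad Jv=(\partial_x^\gamma v)_{|\gamma|\le k},\qquad X_-=H^{s-2}(\mathbb R\times\mathbb T^d;\mathbb R^m).$$
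Apply the differential operator $\Lambda^s$ to $\sum_jA_j\partial_jv+Bv$. Each resulting term is a smooth function of $(t,x,v)$ times a nonempty product of factors $\partial^\alpha v$, of total order at most $s+1$. At most one factor has order greater than $k$. Singling out a factor of highest order, we obtain smooth matrices $b_\alpha$ such that
$$\Lambda^s\Big(\sum_jA_j\partial_jv+Bv\Big)=\sum_jA_j(t,x,v)\partial_j\Lambda^sv+\sum_{|\alpha|\le s}b_\alpha(t,x,Jv)\partial^\alpha v.\tag{4.4}$$

Let $\mathcal P_N$ be the ball of radius $\eta$ in the space of families $p=(p_\gamma)_{|\gamma|\le k}$ of class $C^N$ on $[0,T]\times\mathbb T^d$. For $p\in\mathcal P_N$, set
$$\mathcal A_p=\sum_jA_j(t,x,p_0)\partial_j+\sum_{|\alpha|\le s}b_\alpha(t,x,p)\,\partial^\alpha\Lambda^{-s}.$$
The second sum has order zero. For $N$ large in terms of $d$, the Cauchy problems for $\partial_t+\mathcal A_p$ and $\partial_t-\mathcal A_p^*$ are well posed and satisfy (4.2) for $|\sigma'|\le2$, uniformly in $p$. Define $S(p)\in\mathcal L(X,L^2)$ by
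$$S(p)u=w(T),\qquad\partial_tw+\mathcal A_pw=\Lambda^s(\chi u),\qquad w(0)=0.$$
By (4.4), for small $u\in X$,
$$v_u(T)=\Lambda^{-s}S(Jv_u)u.\tag{4.5}$$
Taking the linear part of (4.4) shows that $\Lambda^{-s}S(0)$ is the endpoint operator of the linearization.

**Lemma 4.2.** *If $k>N+4+d/2$, then $u\mapsto Jv_u$ is of class $C^{1,1}$ from a small ball $O\subset X_-$ centered at $0$ into $\mathcal P_N$.*

*Proof.* The solution is small in $C([0,T];H^{s-2})$. By (4.2), (4.3) and Gronwall's lemma, $u\mapsto v_u$ is Lipschitz into $C([0,T];H^{s-3})$ and of class $C^{1,1}$ into $C([0,T];H^{s-4})$.

The linear mapping $u\mapsto\partial_t^j(\chi u)$ is bounded from $X_-$ into $C([0,T];H^{s-3-j})$. Differentiate (4.1) in time and use that the Sobolev spaces involved are algebras. By induction on $j\le N$, the mapping $u\mapsto\partial_t^jv_u$ is of class $C^{1,1}$ into $C([0,T];H^{s-4-j})$. Since $s-4-k-N>d/2$, the Sobolev embedding theorem completes the proof. □

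The next lemma shows that the loss of derivatives disappears from the Gramian.

**Lemma 4.3.** *There is $N$, depending only on $d$, such that the mappings*
$$p\mapsto S(p)^*\in\mathcal L(L^2,X_-),\qquad p\mapsto S(p)S(p)^*\in\mathcal L(L^2)$$
*are of class $C^{1,1}$ on $\mathcal P_N$. Their constants may depend on $s$ and on the system.*

*Proof.* Fix $\ell\in L^2$ with $\|\ell\|\le1$. All estimates below are uniform in $\ell$. Let $z$ solve
$$\partial_tz=\mathcal A_p^*z,\qquad z(T)=\ell.$$
By (4.2) and (4.3),
$$p\mapsto z\quad\text{is of class }C^{1,1}\text{ into }C([0,T];H^{-2}).\tag{4.6}$$
Put $Q_0=\Lambda^{-s}\chi^\top\Lambda^s$. This operator has order zero and does not depend on $p$. Extending $Q_0z$ by zero in time, we find by duality that
$$S(p)^*\ell=(\Lambda^2-\partial_t^2)^{-s}\Lambda^sQ_0z.$$
The Fourier multiplier $(\Lambda^2-\partial_t^2)^{-s}\Lambda^s$ is bounded from $L^2(\mathbb R;H^{-2})$ into $X_-$. So the first assertion follows from (4.6). Moreover, Plancherel's theorem gives
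$$\|S(p)^*\ell\|=\|E^sQ_0z\|_{L^2(\mathbb R\times\mathbb T^d)},\qquad E=(1+\Lambda^{-1}\partial_t)^{-1}.\tag{4.7}$$
The norm of a self-adjoint operator is determined by its quadratic form. It is therefore enough to prove that the square of (4.7) is of class $C^{1,1}$ in $p$.

*Step 1: symbols.* We use the calculus of classical matrix pseudodifferential operators in $x$, with $t$ as a parameter ([6, Section 18.1]). Symbols are finite sums of terms homogeneous in $\xi$, of degrees between $-4$ and $1$, cut off near $\xi=0$.

Call a symbol depending on $p$ *admissible* if, for every $j$, its terms restricted to $|\xi|=1$ are $C^{1,1}$ mappings from $\mathcal P_{j+N_0}$ into $C^j$. Here $N_0$ is a sufficiently large absolute constant. Call a family of operators *negligible* if it is a $C^{1,1}$ mapping from $\mathcal P_N$ into $C([0,T];\mathcal L(H^{-2},H^2))$.

The remainder in the expansion of a product is bilinear in the symbols, and that of an adjoint is linear. Their operator norms are bounded by finitely many symbol seminorms, whose number depends only on $d$, the orders and the Sobolev indices. Hence, for $N$ large in terms of $d$ alone, each expansion used below holds modulo a negligible family once all terms of degree greater than $-4$ are retained.

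Call a symbol of order $e$ *local* if its term of degree $e-j$ is a smooth function of $(t,x,\xi)$ and of the derivatives of $p$ at $(t,x)$ of order at most $j$. Local symbols are admissible. They are stable under the formal product and adjoint, and under the operation $Q\mapsto\Lambda^{-1}\partial_tQ$, which we regard as preserving the order. Modulo negligible families, $Q_0$, $\mathcal A_p$ and $\mathcal A_p^*$ have local symbols. The principal symbols of the last two are $\mathrm iA$ and $-\mathrm iA^\top$, evaluated at $v=p_0$.

*Step 2: elimination of $E$.* Let $Q$ have a local symbol of order zero that vanishes near $t=0$ and $t=T$. There is an operator $\widetilde Q$ of the same kind such that
$$\widetilde Q+\Lambda^{-1}(\partial_t\widetilde Q+\widetilde Q\mathcal A_p^*)=Q+R_1,$$
with $R_1$ negligible. Indeed, the equation of degree $-j$ has the form
$$\tilde q_j\,(I-\mathrm iA^\top/|\xi|)=q_j+(\text{a local expression in }\tilde q_0,\dots,\tilde q_{j-1}),\qquad0\le j\le3,$$
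and the matrix multiplying $\tilde q_j$ is invertible because $A$ has real eigenvalues.

It follows that $(1+\Lambda^{-1}\partial_t)(\widetilde Qz)=Qz+R_1z$, that is,
$$E(Qz)=\widetilde Qz-E(R_1z).$$
The operator $E$ is a contraction of $L^2(\mathbb R;H^2)$. Applying this identity $s$ times and using (4.6), we obtain
$$E^sQ_0z=Qz+\varrho,\tag{4.8}$$
where $Q$ has a local symbol of order zero vanishing near $t=0$ and $t=T$, and $p\mapsto\varrho$ is of class $C^{1,1}$ into $L^2(\mathbb R;H^2)$. All the intermediate symbols are local, so the required number of derivatives of $p$ does not grow with $s$.

*Step 3: a Lyapunov equation.* We construct $P$, with an admissible symbol $g_0+\dots+g_4$ in which $g_j$ has degree $-j$, such that
$$\partial_tP+\mathcal A_pP+P\mathcal A_p^*=Q^*Q+R_2,\qquad P(0)=0,\tag{4.9}$$
with $R_2$ negligible. For $0\le j\le4$, the equation of degree $1-j$ is
$$\mathrm i(Ag_j-g_jA^\top)+\mathcal Tg_{j-1}=h_j.\tag{4.10}$$
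Here $g_{-1}=0$ and $h_0=0$. In general, $h_j$ is a differential expression in $g_0,\dots,g_{j-2}$ and the symbols of $\mathcal A_p$ and $Q$. The operator $\mathcal T$ is given by
$$\mathcal Tg=\partial_tg+\sum_l\big(\partial_{\xi_l}A\,\partial_{x_l}g-\partial_{\xi_l}g\,\partial_{x_l}A^\top\big)+(\text{linear terms without derivatives of }g).$$

The first term of (4.10) multiplies the block $\Pi_ag_j\Pi_b^\top$ by $\mathrm i(\tau_a-\tau_b)$. By (CM), the off-diagonal blocks of equation $j$ therefore determine those of $g_j$ algebraically.

The diagonal blocks of equation $j+1$ do not contain $g_{j+1}$. We use them to determine $G_a=\Pi_ag_j\Pi_a^\top$. Differentiate the identities $G_b=\Pi_bG_b\Pi_b^\top$, and use $\Pi_a\Pi_b=0$ for $a\ne b$ and $\Pi_a(\partial A)\Pi_a=(\partial\tau_a)\Pi_a$. The equations become
$$\Pi_a(\mathcal H_aG_a)\Pi_a^\top+(\text{linear terms without derivatives of }G_1,\dots,G_\nu)=(\text{known terms}),$$
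where
$$\mathcal H_a=\partial_t+\partial_\xi\tau_a\cdot\partial_x-\partial_x\tau_a\cdot\partial_\xi.$$
The first term is the covariant derivative along $\mathcal H_a$ in the bundle of blocks of index $(a,a)$. It differs from $\mathcal H_aG_a$ by terms without derivatives. By homogeneity, we thus have a linear transport system on $[0,T]\times\mathbb T^d\times S^{d-1}$, which we solve along the characteristics with zero data at $t=0$.

This determines $g_0,\dots,g_3$ and the off-diagonal blocks of $g_4$. We set the diagonal blocks of $g_4$ equal to zero. Since $Q$ vanishes near $t=0$, so do all the $g_j$.

Solutions of transport systems satisfy $C^j$ estimates without loss. By (4.3), they depend on the coefficients and sources in a $C^{1,1}$ way with a loss of two derivatives. The construction has only five stages, so the total loss is bounded by an absolute constant. Hence the symbol of $P$ is admissible, and (4.9) holds.

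*Step 4: conclusion.* By (4.9),
$$\frac d{dt}\langle Pz,z\rangle=\|Qz\|^2+\langle R_2z,z\rangle$$
when $\ell\in H^1$, and the integrated identity extends to $\ell\in L^2$ by density. Together with (4.7) and (4.8), this gives
$$\|S(p)^*\ell\|^2=\langle P(T)\ell,\ell\rangle-\int_0^T\langle R_2z,z\rangle\,dt+2\operatorname{Re}\int_0^T\langle Qz,\varrho\rangle\,dt+\|\varrho\|^2_{L^2(\mathbb R\times\mathbb T^d)}.$$
The first term is of class $C^{1,1}$ in $p$ because $P$ has an admissible symbol of order zero. The two integrals pair a $C^{1,1}$ mapping into $H^{-2}$ with a $C^{1,1}$ mapping into $H^2$. The last term is of class $C^{1,1}$ by Step 2. □

*Proof of Theorem 4.1.* Take $N$ from Lemma 4.3 and $s_0>2N+8+d$. For $u\in O$, put $L(u)=\Gamma\Lambda^{-s}S(Jv_u)$. By (4.5), $\Gamma v_u(T)=L(u)u$ for small $u\in X$, and $L(0)$ is onto by hypothesis. Lemmas 4.2 and 4.3 give the remaining assumptions of Corollary 3.3. □

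If $\chi$ is a nonzero scalar function of $t$ times the identity, then the linearization is controllable with $\Gamma=I$. To see this, take the free solution with the prescribed final value. Multiply it by a smooth function $\vartheta(t)$ that passes from $0$ to $1$ inside an interval on which $\chi\ne0$. The next example needs fewer controls.

**Example 4.4** (gas dynamics). Consider a barotropic gas, initially at rest with density one and driven by a body force:
$$\partial_t\rho+\operatorname{div}(\rho w)=0,\qquad\partial_tw+w\cdot\nabla w+\nabla h(\rho)=\chi(t)u.$$
Here $h$ is smooth, $h'>0$ and $\chi\not\equiv0$. In the unknown $v=(\rho-1,w)$, condition (CM) holds. The eigenvalues are $w\cdot\xi\pm(\rho h'(\rho))^{1/2}|\xi|$ and,, if $d\ge2$, also $w\cdot\xi$.

Let $\Gamma$ be the orthogonal projection onto the subspace $Y$ of states whose first component has mean zero. Conservation of mass gives $\Gamma v_u(T)=v_u(T)$. If $(a,b)$ is the free linearized solution with a prescribed final value in $Y$, then
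$$(\vartheta a,\ \vartheta b-\vartheta'\nabla\Delta^{-1}a)$$
solves the linearized system with a control in $X$. So, for large even $s$ and small $\varepsilon$, the states reachable with $\|u\|\le\varepsilon$ form a convex set.

**Example 4.5** (the endpoint mapping need not be uniformly continuous). Let $d=1$, and let $\chi=\chi(t)\ge0$ be nonzero. Theorem 4.1 applies, with $\Gamma=I$, to
$$\partial_tv_1=\chi u_1,\qquad\partial_tv_2+(1+v_1)\partial_xv_2=\chi u_2.$$
Take $g\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,T]$, a positive integer $\omega$, and
$$u_1=a\,g(t),\qquad u_2=b\,\omega^{-s}g(t)\cos\omega(x-t).$$
Then $\|u\|\le C(|a|+|b|)$ uniformly in $\omega$, and
$$v_2(T,x)=b\,\omega^{-s}\int_0^T\chi(t)\cos\big(\omega(x-T)-\omega a\Theta(t)\big)\,dt,$$
where $\Theta(t)=\int_t^T\int_0^{t'}\chi(t'')\,dt''\,dt'$.

For $a=0$, the $H^s$ norm of this function is at least a fixed multiple of $|b|$. For $a=\omega^{-1/2}$, it tends to zero by the Riemann–Lebesgue lemma, since $\Theta'<0$ where $\chi>0$. The distance between the two controls also tends to zero. Thus $u\mapsto v_u(T)$ is not uniformly continuous on any ball centered at $0$, although the small ones have convex images.

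**Example 4.6** ((CM) cannot be omitted). Let $\chi(t)\not\equiv0$ be supported in $(0,T/2)$. Let $\beta(t)\ge0$ be smooth and supported in $(T/2,T)$, with integral one. The system
$$\partial_tv_1=\chi u_1,\qquad\partial_tv_2+\beta v_1\partial_xv_2=\chi u_2,\qquad\partial_tv_3-\beta v_2=\chi u_3$$
on $\mathbb T^1$ is symmetric hyperbolic and has a controllable linearization.

Let $q(\phi)$ be the least norm of a scalar control $u$ with $\int\chi u\,dt=\phi$. The reachable set at time $T/2$ is $\{v:\sum_iq(v_i)^2\le\varepsilon^2\}$. Let $\phi_\omega$ be a multiple of $\cos\omega x$ with $q(\phi_\omega)=0.9\,\varepsilon$. For large integers $\omega$, both states
$$(\pm2\pi/\omega,\ \phi_\omega,\ 0)$$
belong to this set.

During $[T/2,T]$, their second components are translated through one full period, so $\int\beta v_2\,dt=0$. Both states therefore belong to $\mathcal R(\varepsilon)$. Their midpoint $(0,\phi_\omega,0)$ can be reached only from the state $(0,\phi_\omega,-\phi_\omega)$ at time $T/2$. Since $2(0.9)^2>1$, the set $\mathcal R(\varepsilon)$ is not convex for any small $\varepsilon>0$.

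## 5 Application: Local Programming

Let $Y$ be a Hilbert space, and let $f=F$ be single-valued and satisfy (A1)–(A3). For instance, $f$ may be the mapping $u\mapsto\Gamma v_u(T)$ of Theorem 4.1. Given a lower semicontinuous convex function $g:Y\to\mathbb R\cup\{+\infty\}$, consider
$$\min\ g(f(x))\quad\text{subject to}\quad\|x\|\le\varepsilon.\tag{5.1}$$
Convex constraints on $f(x)$ can be included in $g$.

**Theorem 5.1.** *There is $\varepsilon^*>0$, independent of $g$, with the following property. Suppose that $0<\varepsilon\le\varepsilon^*$ and that $g(f(\hat x))<+\infty$ for some $\hat x$ with $\|\hat x\|<\varepsilon$. Then (5.1) has a solution. A point $x^*\in\varepsilon B_X$ is a solution if and only if there is $y^*\in\partial g(f(x^*))$ such that*
$$\langle y^*,f(x)\rangle\ge\langle y^*,f(x^*)\rangle\qquad\text{for all }x\in\varepsilon B_X.\tag{5.2}$$
*If the optimal value exceeds $\inf_Yg$, then the solution is unique and $\|x^*\|=\varepsilon$.*

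*Proof.* Choose $\varepsilon^*\le r$ with $f(\varepsilon^*B_X)\subseteq(\delta/2)B_Y$. By Theorem 3.1, the set $C=f(\varepsilon B_X)$ is closed, bounded and convex, so $g$ attains its minimum on $C$.

By the continuity of $x(\cdot)$, every $y\in C$ with $\|x(y)\|<\varepsilon$ is interior to $C$. In particular, $f(\hat x)$ is interior to $C$. The Moreau–Rockafellar theorem then shows that $y\in C$ minimizes $g$ on $C$ if and only if $0\in\partial g(y)+N_C(y)$. This is (5.2).

Suppose that the optimal value exceeds $\inf_Yg$. Then no minimizer of $g$ on $C$ is interior to $C$, so every solution of (5.1) has norm $\varepsilon$. If $x_1\ne x_2$ were two solutions, the midpoint $y$ of $f(x_1)$ and $f(x_2)$ would also minimize $g$ on $C$. But (3.1) gives $\|x(y)\|<\varepsilon$, so $y$ would be interior to $C$, a contradiction. □
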